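\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\veps}{\varepsilon}

\title{A Direct Proof of the Dual Formulation of Adversarial Multiclass Classification with General Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
C.~A. Garc\'ia Trillos and N. Garc\'ia Trillos express the least adversarial risk of a multiclass classifier, for a general convex loss, as an optimization problem over continuous potentials. We give a short proof of their theorem that uses no infinite-dimensional duality. Up to sign, the worst-case losses of any classifier are already feasible potentials, and one compactness argument makes them continuous. That argument needs two semicontinuity properties, on which the original proof also relies. We show that they do not follow from the printed hypotheses, and that every loss or cost lacking them leads to a counterexample. With upper semicontinuous potentials, our proof gives the theorem under the printed hypotheses alone.
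\end{abstract}

\section{Introduction}

This paper concerns the learner-agnostic robust classification problem
\begin{equation}\label{eq:primal}
P:=\inf_{f:\X\to\Delta_\Y\ \mathrm{Borel}} R(f),\qquad
R(f):=\sum_{i\in\Y}R_i(f),\qquad
R_i(f):=\sup_{\nu}\Big\{\int_\X \ell(f(z),i)\,d\nu(z)-C(\mu_i,\nu)\Big\}.
\end{equation}
Features lie in a Polish metric space $(\X,d)$, labels in $\Y=\{1,\dots,K\}$, and predictions in the probability simplex $\Delta_\Y$. The loss $\ell:\Delta_\Y\times\Y\to[0,\infty]$ is Borel, so that the integrals are defined. The data with label $i$ form a positive measure $\mu_i$ with support $\X_i$, and $\sum_i\mu_i(\X)=1$. An adversary may replace $\mu_i$ by $\nu$ at the price
\[
C(\mu_i,\nu):=\inf\Big\{\int c(x,z)\,d\pi(x,z):\ \pi\text{ is a coupling of }\mu_i\text{ and }\nu\Big\},
\]
where $c:\X\times\X\to[0,\infty]$. The supremum in \eqref{eq:primal} runs over the $\nu$ of finite price.

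The main theorem of Garc\'ia Trillos and Garc\'ia Trillos \cite[Theorem 3]{GG} eliminates both $f$ and $\nu$ from this problem. For $m\in\Delta_\Y$ and $\vec x=(x_1,\dots,x_K)$, put
\[
\ell_\Y(m):=\inf_{v\in\Delta_\Y}\sum_i m_i\,\ell(v,i),\qquad
c_\Y(\vec x,m):=\inf_{z\in\X}\sum_i m_i\,c(x_i,z),
\]
with $0\cdot\infty=0$. Call a tuple $\phi=(\phi_i)_{i\in\Y}$ of measurable potentials $\phi_i:\X\to[-\infty,\infty)$ \emph{feasible} if
\begin{equation}\label{eq:feasible}
\ell_\Y(m)\le c_\Y(\vec x,m)-\sum_i m_i\phi_i(x_i)\qquad\text{for all }\vec x\in\X_1\times\dots\times\X_K,\ m\in\Delta_\Y .
\end{equation}
In \cite{GG} there is one constraint for each $A\subseteq\Y$; it is the case of \eqref{eq:feasible} in which $m$ vanishes outside $A$.\footnote{A label with $\mu_i=0$ contributes to neither problem. If there are such labels, let $i$ and $m$ range over the others only, while $v$ still ranges over all of $\Delta_\Y$. The proofs are unchanged.} For a class $\G$ of potentials, the dual problem is
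\begin{equation}\label{eq:dual}
D(\G):=\inf\{J(\phi):\ \phi\in\G^K\text{ feasible}\},\qquad J(\phi):=-\sum_i\int_\X\phi_i\,d\mu_i .
\end{equation}
The theorem says that $P=D(C_b(\X))$, where $C_b(\X)$ denotes the bounded continuous functions. It also recovers optimal classifiers from the transforms
\[
\phi_i^c(z):=\inf_{x\in\X_i}\{c(x,z)-\phi_i(x)\}.
\]

The difficult inequality is $D(C_b(\X))\le P$. To prove it, \cite{GG} introduces a weighted multimarginal transport problem and establishes a Kantorovich-type duality for it in three stages. Fenchel--Rockafellar duality treats compact supports and bounded costs, an inductive construction of $K$ new potentials removes the compactness, and a further approximation removes the boundedness. Transport plans are then converted into attacks.

Our proof needs none of these steps. Given a classifier $f$, consider the most that the adversary can gain from a single point $x$ with label $i$,
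\[
u_i(x)=\sup_{z:\,c(x,z)<\infty}\{\ell(f(z),i)-c(x,z)\}.
\]
Averaging the inequalities $\ell(f(z),i)\le u_i(x_i)+c(x_i,z)$ with weights $m_i$ shows that $-u$ is feasible. Attacking every point nearly optimally shows that $J(-u)\le R(f)$. It only remains to make $u$ continuous, and this can be done for each label separately, by an explicit formula.

\subsection{Main results}\label{sec:main}

The first two assumptions are those of \cite{GG}, whose two alternatives for the cost correspond to $B=\infty$ and $B<\infty$.

\begin{assumption}\label{as:loss}
Each $\ell(\cdot,i)$ is convex, and some $v_0\in\Delta_\Y$ has $\ell(v_0,i)<\infty$ for all $i$.
\end{assumption}

\begin{assumption}\label{as:cost}
The cost $c$ is lower semicontinuous and vanishes on the diagonal. Moreover, $c=\min\{c_0,B\}$, where $B\in(0,\infty]$ and $c_0\ge0$ has the following property: if $(z_n)$ is bounded and $\sup_n c_0(x_n,z_n)<\infty$, then the sequence $(x_n,z_n)$ is precompact.
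\end{assumption}

The next two properties are asserted in \cite[Appendix B, Step 0]{GG} as consequences of Assumptions \ref{as:loss} and \ref{as:cost}, and the proof there depends on them. They do not in fact follow, so we state them separately.

\begin{assumption}\label{as:sc}
{\rm(i)} The function $\ell_\Y$ is upper semicontinuous on $\Delta_\Y$. {\rm(ii)} For each $m\in\Delta_\Y$, the function $c_\Y(\cdot,m)$ is lower semicontinuous on $\X_1\times\dots\times\X_K$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:loss}--\ref{as:sc}, we have $P=D(C_b(\X))$. Moreover, let $\phi^*$ solve \eqref{eq:dual} for a class $\G\supseteq C_b(\X)$. Then every Borel $f^*:\X\to\Delta_\Y$ with
\begin{equation}\label{eq:classifier}
f^*(z)\in\operatorname*{arg\,min}_{v\in\Delta_\Y}\ \max_{m\in\Delta_\Y}\ \sum_i m_i\big(\ell(v,i)-\phi_i^{*c}(z)\big)\qquad\text{for all }z\in\X
\end{equation}
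solves \eqref{eq:primal}.
\end{theorem}

In \eqref{eq:classifier}, a difference with $\phi_i^{*c}(z)=\infty$ is read as $-\infty$, since label $i$ then places no constraint at $z$.

\begin{remark}\label{rem:sharp}
Assumption \ref{as:sc} is a necessary correction to \cite[Theorem 3]{GG}, which is false without it. In Appendix \ref{app:sharp} we construct an example with $P<D(C_b(\X))$ from \emph{every} loss that violates {\rm(i)} and from \emph{every} cost that violates {\rm(ii)}.
\end{remark}

Only the continuity of the potentials requires Assumption \ref{as:sc}. Let $\U$ be the class of upper semicontinuous functions $\X\to[-\infty,0]$. Omitting the last step of our proof gives the following.

\begin{theorem}\label{thm:usc}
Under Assumptions \ref{as:loss} and \ref{as:cost} alone, both conclusions of Theorem \ref{thm:main} hold with $\U$ in place of $C_b(\X)$.
\end{theorem}

\subsection{Examples of loss and cost functions}\label{sec:examples}

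Assumption \ref{as:sc} is automatic in the usual settings.

\begin{lemma}\label{lem:examples}
Let Assumptions \ref{as:loss} and \ref{as:cost} hold. Then Assumption \ref{as:sc}{\rm(i)} holds if every $\ell(\cdot,i)$ is finite on the relative interior of $\Delta_\Y$. Assumption \ref{as:sc}{\rm(ii)} holds if $c$ is symmetric, if $\X$ is compact, or if the supports $\X_i$ are finite.
\end{lemma}

This covers all the examples in \cite{GG}: the $0$-$1$, cross-entropy, $\alpha$-logarithmic and quadratic losses, with any cost in Assumption \ref{as:cost} that depends only on $d(x,z)$. For these, the theorem of \cite{GG} holds exactly as printed.

\subsection{Related literature}

For the $0$-$1$ loss, the dual formulation is due to Garc\'ia Trillos, Jacobs and Kim \cite{GJK}. Their subsequent existence theory \cite{GJK2} assumes a symmetric cost, and Kim and Kwon \cite{KK} have since derived central limit theorems in this framework. Frank and Niles-Weed \cite{FN} treat surrogate losses for two classes by Fenchel--Rockafellar duality. For general multiclass losses we know of no earlier proof other than that of \cite{GG}.

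The closest precedents for our approach concern finitely supported data. There, Bhagoji, Cullina, Sehwag and Mittal \cite{BCSM} and Dai et al.\ \cite{Dai} take the worst-case performance of a classifier at each data point as the optimization variable. Expressing the adversary's value as the integral of a pointwise supremum is standard in distributionally robust optimization; see Blanchet and Murthy \cite{BM} and Zhang, Yang and Gao \cite{ZYG}.

Passing from measurable to semicontinuous and then to continuous potentials is a classical device for marginal problems; see Kellerer \cite{Kel}. We carry it out with the Vitali--Carath\'eodory construction, the Pasch--Hausdorff Lipschitz envelope and a Dini-type argument, all written out below. The easy inequality, Proposition \ref{prop:easy}, follows the idea of \cite{GG}, with a countable dense set replacing the selection theorem used there.

\subsection{Outline}

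Section \ref{sec:proofmain} proves Theorems \ref{thm:main} and \ref{thm:usc}, and Section \ref{sec:proofexamples} proves Lemma \ref{lem:examples}. Appendix \ref{app:sharp} contains the counterexamples, which the proofs do not use.

\medskip
\emph{Standard tools:} We use separation of convex sets in $\R^n$, inner regularity of finite Borel measures on Polish spaces, and the following textbook form of measurable selection \cite[Propositions 7.47 and 7.50]{BS}.
\begin{quote}
Let $h:\X\times\X\to[-\infty,\infty)$ be Borel, and let $u(x):=\sup_z h(x,z)$ be finite for every $x$. Then $u$ is universally measurable. For each $\delta>0$ there is a universally measurable $T:\X\to\X$ with $h(x,T(x))\ge u(x)-\delta$ for all $x$.
\end{quote}
Universally measurable functions are integrated against the completion of $\mu_i$.

\section{Proofs}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:usc}}\label{sec:proofmain}

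Assumptions \ref{as:loss} and \ref{as:cost} are in force throughout. In particular, $0\le\ell_\Y\le\max_i\ell(v_0,i)<\infty$. Taking $m_i=1$ in \eqref{eq:feasible} shows that a feasible $\phi$ has $\phi_i\le0$ on $\X_i$. Hence $J(\phi)$ and $\phi_i^c$ take values in $[0,\infty]$.

We first pass from potentials to classifiers.

\begin{proposition}\label{prop:easy}
Let $\phi$ be feasible.
\begin{enumerate}
\item[\rm(a)] If $\veps\ge0$ and a Borel classifier $f$ satisfies $\ell(f(z),i)\le\phi_i^c(z)+\veps$ for all $z$ and $i$, then $R(f)\le J(\phi)+\veps$.
\item[\rm(b)] For every $z\in\X$ and $\veps>0$, some $v\in\Delta_\Y$ satisfies $\ell(v,i)\le\phi_i^c(z)+\veps$ for all $i$.
\item[\rm(c)] If the $\phi_i$ are upper semicontinuous, then $P\le J(\phi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $x\in\X_i$ we have $\ell(f(z),i)\le c(x,z)-\phi_i(x)+\veps$. Integrate against a coupling of $\mu_i$ and $\nu$, and minimize over couplings. This gives $R_i(f)\le\int(\veps-\phi_i)\,d\mu_i$. Now sum over $i$.

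(b) Let $A:=\{i:\phi_i^c(z)<\infty\}$, which we may assume nonempty, and let $b:=(\phi_i^c(z))_{i\in A}$. Write $\Delta_A$ for the face of $\Delta_\Y$ spanned by $A$. In \eqref{eq:feasible}, bound $c_\Y(\vec x,m)$ by $\sum_i m_ic(x_i,z)$ and minimize over each $x_i$. This gives $\ell_\Y(m)\le m\cdot b$ for $m\in\Delta_A$.

If (b) fails, then $(b_i+\veps)_{i\in A}$ lies outside the nonempty, convex, upward closed set
\[
S:=\{a\in\R_+^A:\ \text{some $v\in\Delta_\Y$ has $\ell(v,i)\le a_i$ for all $i\in A$}\}.
\]
By separation, some $m\in\Delta_A$ has $m\cdot a\ge m\cdot b+\veps$ for all $a\in S$. For $0<t<1$, define $m^t\in\Delta_A$ by $m^t_i:=(1-t)m_i+t/|A|$. Since these weights are positive,
\[
m^t\cdot b\ \ge\ \ell_\Y(m^t)\ =\ \inf_{a\in S}m^t\cdot a\ \ge\ (1-t)(m\cdot b+\veps).
\]
Letting $t\to0$ gives a contradiction.

(c) Taking $x_n=z_n$ in Assumption \ref{as:cost} shows that closed balls are compact. So $\X_i$ is a countable union of compact sets $Q$. Each function $z\mapsto\inf_{x\in Q}\{c(x,z)-\phi_i(x)\}$ is lower semicontinuous, and therefore $\phi_i^c$ is Borel.

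Choose $v^1,v^2,\ldots\in\Delta_\Y$ whose loss vectors are dense in $\{(\ell(v,i))_i:v\in\Delta_\Y\}\subseteq[0,\infty]^K$. Given $\veps>0$, let $f(z)$ be the first $v^n$ with $\ell(v^n,i)\le\phi_i^c(z)+\veps$ for all $i$. One exists by density and by (b) applied with $\veps/2$. Then $f$ is Borel, and (a) gives $P\le J(\phi)+\veps$.
\end{proof}

Next we pass from classifiers to potentials. Call $w:\X\to[0,\infty]$ \emph{inf-compact} if $\{w\le t\}$ is compact for every finite $t$. In that case $-w\in\U$.

\begin{proposition}\label{prop:potentials}
For every Borel classifier $f$ and every $\veps>0$, there are inf-compact functions $w_i$ such that $-w$ is feasible and $J(-w)\le R(f)+\veps$.
\end{proposition}

\begin{proof}
Fix $i$. For $N\ge1$, let
\[
h_N(x,z):=\min\{\ell(f(z),i),N\}-c(x,z),\qquad u_i^N(x):=\sup_z h_N(x,z)\in[0,N].
\]
Select a universally measurable $T$ with $h_N(x,T(x))\ge u_i^N(x)-1/N$. Then $c(x,T(x))\le N+1$, so the attack $\nu=T_\#\mu_i$ has finite price, and
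\[
R_i(f)\ge\int h_N(x,T(x))\,d\mu_i(x)\ge\int u_i^N\,d\mu_i-\frac1N .
\]
The increasing limit $u_i:=\lim_N u_i^N$ therefore satisfies
\begin{equation}\label{eq:u}
\int u_i\,d\mu_i\le R_i(f),\qquad \ell(f(z),i)\le u_i(x)+c(x,z)\quad\text{for all }x,z\in\X.
\end{equation}

Let $\delta:=\veps/(3K)$. For each integer $k\ge0$, choose a compact $F_k\subseteq\{u_i\le k\delta\}$ with $\mu_i(\{u_i\le k\delta\}\setminus F_k)\le2^{-k}$, and put
\[
w_i:=\delta\sum_{k\ge0}\mathbf 1_{\X\setminus F_k}.
\]
This function is lower semicontinuous and $\{w_i\le n\delta\}\subseteq F_0\cup\dots\cup F_n$, so it is inf-compact. The function $\delta\sum_{k\ge0}\mathbf 1_{\{u_i>k\delta\}}$ lies between $u_i$ and $u_i+\delta$. Comparing $w_i$ with it gives $w_i\ge u_i$ and $\int w_i\,d\mu_i\le\int u_i\,d\mu_i+3\delta$.

Summing over $i$, we obtain $J(-w)\le R(f)+\veps$. Also, by \eqref{eq:u},
\[
\ell_\Y(m)\le\sum_i m_i\,\ell(f(z),i)\le\sum_i m_iw_i(x_i)+\sum_i m_i\,c(x_i,z)
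\]
for all $\vec x$, $m$ and $z$. Minimizing over $z$ shows that $-w$ is feasible.
\end{proof}

Finally, we make the potentials continuous.

\begin{proposition}\label{prop:continuous}
Let Assumption \ref{as:sc} hold. If the $w_i$ are inf-compact and $-w$ is feasible, then $D(C_b(\X))\le J(-w)$.
\end{proposition}

\begin{proof}
The functions
\[
w_i^n(x):=\min\Big\{n,\ \inf_{y\in\X}\big(w_i(y)+n\,d(x,y)\big)\Big\}
\]
are bounded and $n$-Lipschitz, and $0\le w_i^n\le w_i$. So it suffices to show that, for each $\veps>0$, the tuple $(-w_i^n-\veps)_i$ is feasible for some $n$.

Suppose not, and write $H_n(\vec x,m):=\sum_i m_iw_i^n(x_i)+c_\Y(\vec x,m)$. For every $n$ there are then $\vec x^{\,n}\in\prod_i\X_i$ and $m^n\in\Delta_\Y$ with
\[
H_n(\vec x^{\,n},m^n)<\ell_\Y(m^n)-\veps .
\]
Pass to a subsequence along which $m^n\to m$. Let $A:=\{i:m_i>0\}$ and $\theta_n:=\min_{i\in A}m_i^n/m_i$. Then $\theta_n\to1$ and $m^n\ge\theta_nm$ coordinatewise. Since $w_i^n$ and $c$ are nonnegative, $\theta_nH_n(\vec x^{\,n},m)\le H_n(\vec x^{\,n},m^n)$. Assumption \ref{as:sc}(i) now gives
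\begin{equation}\label{eq:limsup}
\limsup_n H_n(\vec x^{\,n},m)\le\ell_\Y(m)-\veps .
\end{equation}

For $i\notin A$, the point $x_i^n$ does not affect \eqref{eq:limsup}, so we replace it by a fixed $x_i\in\X_i$. For $i\in A$, the numbers $w_i^n(x_i^n)$ are bounded by \eqref{eq:limsup}. For large $n$ they are thus less than $n$, and there are points $y_i^n$ with
\[
w_i(y_i^n)+n\,d(x_i^n,y_i^n)\le w_i^n(x_i^n)+\frac1n .
\]
The $y_i^n$ stay in a compact sublevel set of $w_i$, and $d(x_i^n,y_i^n)\to0$. Along a further subsequence, $x_i^n$ and $y_i^n$ therefore converge to a common limit $x_i\in\X_i$, and $w_i(x_i)\le\liminf_n w_i^n(x_i^n)$. By Assumption \ref{as:sc}(ii) and \eqref{eq:limsup},
\[
\sum_i m_iw_i(x_i)+c_\Y(\vec x,m)\le\ell_\Y(m)-\veps ,
\]
which contradicts the feasibility of $-w$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:usc}]
Proposition \ref{prop:easy}(c) gives $P\le D(\U)$ and $P\le D(C_b(\X))$. Proposition \ref{prop:potentials} gives $D(\U)\le P$. Under Assumption \ref{as:sc}, Propositions \ref{prop:potentials} and \ref{prop:continuous} together give $D(C_b(\X))\le P$.

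In either theorem, it follows that $J(\phi^*)=D(\G)\le P$. The maximum in \eqref{eq:classifier} equals $\max_i(\ell(v,i)-\phi_i^{*c}(z))$, and its infimum over $v$ is at most $0$ by Proposition \ref{prop:easy}(b). Since $f^*(z)$ attains this infimum, $\ell(f^*(z),i)\le\phi_i^{*c}(z)$ for all $z$ and $i$. Proposition \ref{prop:easy}(a) yields $R(f^*)\le J(\phi^*)\le P$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:examples}}\label{sec:proofexamples}

\begin{proof}
For (i), let $\bar v$ be the uniform distribution on $\Y$. By convexity, $\ell((1-t)v+t\bar v,i)\le\ell(v,i)+t\,\ell(\bar v,i)$ for $0<t<1$. Letting $t\to0$ shows that the infimum defining $\ell_\Y$ may be restricted to interior points $v$. Thus $\ell_\Y$ is an infimum of finite linear functions, and so it is upper semicontinuous.

For (ii), there is nothing to prove if the supports are finite. Otherwise, suppose that $\vec x^{\,n}\to\vec x$ and $c_\Y(\vec x^{\,n},m)<s<c_\Y(\vec x,m)$ for all $n$. Note that $s<B$. Choose $z_n$ with $\sum_i m_ic(x_i^n,z_n)<s$. Along a subsequence, one fixed label $i$ has $c(x_i^n,z_n)<s$. If $c$ is symmetric, this gives $c_0(z_n,x_i^n)<s$, so $(z_n)$ has a limit point $z$ by Assumption \ref{as:cost}. A limit point also exists if $\X$ is compact. Lower semicontinuity of $c$ then gives $c_\Y(\vec x,m)\le\sum_i m_ic(x_i,z)\le s$, a contradiction.
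\end{proof}

\section{Conclusions}

Problem \eqref{eq:dual} is the learner's own problem, written in terms of the worst-case loss at each data point. Seen in this way, its equivalence with \eqref{eq:primal} uses convexity only once, in finite dimensions, and neither unbounded supports nor infinite costs need a separate stage of the proof. The multimarginal problem of \cite{GG}, and the exchange of infimum and supremum that it provides for the barycenter formulation, are separate results that we neither use nor reprove.

\appendix

\section{Necessity of Assumption \ref{as:sc}}\label{app:sharp}

Neither part of Assumption \ref{as:sc} follows from Assumptions \ref{as:loss} and \ref{as:cost}, even for $K=2$.

For (i), let $\ell(v,2)=v_1$, and let $\ell(v,1)=-\log(2v_1-1)$ if $v_1>1/2$ and $\ell(v,1)=\infty$ otherwise. This loss satisfies Assumption \ref{as:loss} and is even continuous as a map into $[0,\infty]$. However, $\ell_\Y((0,1))=0$, while $\ell_\Y(m)\ge m_2/2$ whenever $m_1>0$.

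For (ii), let $\X=\R$. Let $c$ vanish on the diagonal and at the points $(1/n,n)$ and $(1+1/n,n)$ for integers $n\ge1$, and let $c=\infty$ elsewhere. The zero set is closed, and $c(x,z)<\infty$ forces $x=z$ or $x\in[0,2]$. So Assumption \ref{as:cost} holds. However, for $m=(1/2,1/2)$ we have $c_\Y((1/n,1+1/n),m)=0$, while $c_\Y((0,1),m)=\infty$.

Every failure of either kind produces a gap.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[\rm(a)] Let $\ell$ satisfy Assumption \ref{as:loss}, and suppose that $\ell_\Y$ is not upper semicontinuous. On $\X=\R$, let $c(x,z)=0$ if $|x-z|\le1$ and $c(x,z)=\infty$ otherwise. Then $P<D(C_b(\X))$ for some data $(\mu_i)$.
\item[\rm(b)] Let $c$ satisfy Assumption \ref{as:cost}, and suppose that $c_\Y(\cdot,m)$ is not lower semicontinuous on $\X^K$ for some $m$. Then $P<D(C_b(\X))$ for some data and some linear loss on the label set $\{i:m_i>0\}$.
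\end{enumerate}
\end{proposition}

By Lemma \ref{lem:examples}, the other half of Assumption \ref{as:sc} holds in each case.

\begin{proof}
(a) Take $m^n\to m$ with $\ell_\Y(m^n)\to s>\ell_\Y(m)$. For $0<\eta<1$, let
\[
\mu_i:=(1-\eta)\,m_i\,\delta_0+\frac\eta K\,\lambda ,
\]
where $\lambda$ is Lebesgue measure on $[2,3]$. Put $x_i:=0$ if $m_i>0$ and $x_i:=2$ otherwise. Then $x_i\in\X_i$, and the choice $z=1$ shows that $c_\Y(\vec x,\cdot)=0$. So a feasible continuous $\phi$ has $\sum_i m_i^n\phi_i(x_i)\le-\ell_\Y(m^n)$, and in the limit $\sum_i m_i\phi_i(0)\le-s$. Since $\phi_i\le0$ on $\X_i$, we obtain $D(C_b(\X))\ge(1-\eta)s$.

Now let $f$ equal an arbitrary $v\in\Delta_\Y$ on $(-\infty,1]$, and $v_0$ on $(1,\infty)$. An attack of finite price keeps the atom at $0$ in the first interval, and $\lambda$-almost every point in the second. Minimizing over $v$ gives
\[
P\le(1-\eta)\,\ell_\Y(m)+\eta\max_i\ell(v_0,i),
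\]
which is less than $(1-\eta)s$ for small $\eta$.

(b) Discard the labels with $m_i=0$. Take $\vec x^{\,n}\to\vec x$ and a finite $M$ with $c_\Y(\vec x^{\,n},m)\to s<M\le c_\Y(\vec x,m)$. For $0<\eta<1$, define
\[
\ell(v,i):=\frac{Mv_i}{m_i},\qquad
\mu_i:=m_i\Big((1-\eta)\,\delta_{x_i}+\eta\sum_{n\ge1}2^{-n}\delta_{x_i^n}\Big).
\]
Then $\ell_\Y(m)=M$. For a feasible continuous $\phi$, apply \eqref{eq:feasible} at $(\vec x^{\,n},m)$ and let $n\to\infty$. This gives $\sum_i m_i\phi_i(x_i)\le s-M$, and hence $D(C_b(\X))\ge(1-\eta)(M-s)$.

On the other hand, let $a_i(z):=\min\{m_ic(x_i,z),M\}$. Since $c_\Y(\vec x,m)\ge M$, we have $\sum_i a_i\ge M$. So $f_i:=a_i/\sum_j a_j$ defines a Borel classifier with
\[
\ell(f(z),i)\le\min\{c(x_i,z),\,M/m_i\}.
\]
The adversary gains nothing from the mass of $\mu_i$ at $x_i$. The remaining mass is at most $\eta m_i$, and it yields at most $M/m_i$ per unit. Thus $P\le\eta KM$, which is less than $(1-\eta)(M-s)$ for small $\eta$.
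\end{proof}

\end{document}
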